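# Three-level selection in the growth curve model: the oracle property in diverging dimensions and its signal threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a growth curve model involves selecting the rows, the columns and the individual entries of a coefficient matrix. Hu, Xin and You showed that, in fixed dimensions, a local minimizer of a three-level SCAD criterion has the oracle property. Under sub-Gaussian errors and restricted eigenvalue bounds, we prove a nonasymptotic version for the global minimizer over matrices with given maximal numbers of nonzero rows and columns. We then ask how small the nonzero coefficients may be when the active block can be partially filled. For normal errors and orthonormal weighted designs, we determine the minimax threshold, in standard error units, up to an additive constant depending only on the error probability. It is the maximum of five explicit terms, two of which come from the overlap of rows and columns. A combinatorial selector attains it, and the SCAD estimator attains it up to a constant factor. For other designs, the leading terms of our bounds differ by a power of the restricted condition number. With normal errors, estimating the covariance matrix has no first-order cost if the number of time points is small relative to the residual degrees of freedom.

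## 1. Introduction

The growth curve model of Potthoff and Roy [19] describes repeated measurements by
$$
Y=X\Theta Z^\top+\mathcal E. \tag{1.1}
$$
Here $Y$ contains $p$ measurements on each of $n$ individuals, $X$ is a nonrandom $n\times m$ design matrix, and $Z$ is a nonrandom $p\times q$ profile matrix. The rows $\varepsilon_1^\top,\dots,\varepsilon_n^\top$ of $\mathcal E$ are independent and identically distributed, with mean zero and covariance $\Sigma>0$. The nonzero rows of $\Theta$ identify the relevant variables, and its nonzero columns determine the degree of the profile. Further zeros may occur inside the resulting block.

Hu, Xin and You [12] placed the SCAD penalty of Fan and Li [6] on every row, column and entry. Their Theorems 2.2 and 4.2 give the oracle property of a local minimizer when $m,p,q$ and $\Theta$ are fixed, and they leave growing $p$ and $q$ as an open problem. In fixed dimensions entrywise SCAD has the same property, so these theorems do not show what the row and column penalties gain.

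Several related problems are better understood. Enomoto et al. [5] studied information criteria for (1.1) with many groups of individuals. High-dimensional oracle results for concave penalties are available for single coefficients [21] and for disjoint groups [9,14]. The closest result on oracle properties is due to Liu et al. [16]. They treat disjoint groups with sparsity inside the groups, and obtain necessary and sufficient signal conditions up to constant factors, together with a polynomial-time algorithm.

Exact leading constants for support recovery are known for sparse vectors [3,4] and for a completely filled submatrix with positive entries [3,10]. Huleihel [15] studies exact recovery of a planted subgraph of given shape. None of these results covers overlapping row and column groups with an unknown pattern of signed entries inside the active block.

We obtain three results for that setting.

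1. Suppose that $\Theta$ has at most $r$ nonzero rows and $c$ nonzero columns, that the errors are sub-Gaussian, and that restricted eigenvalues are bounded above and below. The global minimizer of the criterion of [12] over such matrices then equals the oracle estimator with high probability. It suffices that nonzero entries, rows and columns have norms at least large multiples of $\sqrt{\log(2rc)/n}$, $\sqrt{(\log m)/n}$ and $\sqrt{(\log q)/n}$, respectively. The cost of searching the whole matrix is thus borne by rows and columns, not by single entries.

2. For the classes of partially filled blocks defined in Section 3, with normal errors and an orthonormal weighted design, the critical size of the entries is $\{\tau+O(1)\}/\sqrt n$ for an explicit $\tau$. The $O(1)$ term is uniform in the dimensions. This is finer than a rate or a leading constant.

3. With normal errors and $p=o(n-\operatorname{rank}X)$, the first-order conclusions persist when $\Sigma$ is estimated.

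Section 2 treats the SCAD estimator and Section 3 the threshold. Estimated weights are considered in Section 4. Section 5 discusses calculation and gives an example, and Section 6 concludes. Proofs are in the Appendix.

## 2. Least squares estimation with three-level SCAD penalty

For a positive definite weight matrix $W$, the criterion of [12] is
$$
\begin{aligned}
\mathcal L(B)={}&\tfrac12\operatorname{tr}\{(Y-XBZ^\top)W(Y-XBZ^\top)^\top\}\\
&+n\sum_i pe_{\kappa_i}(\|B_{i\cdot}\|)+n\sum_j pe_{\varsigma_j}(\|B_{\cdot j}\|)+n\sum_{i,j}pe_{\lambda_{ij}}(|B_{ij}|).
\end{aligned}\tag{2.1}
$$
The SCAD function with shape parameter $a>2$ is defined by $pe_\zeta(0)=0$ and $pe'_\zeta(x)=\min\{\zeta,(a\zeta-x)_+/(a-1)\}$ for $x>0$. Unless stated otherwise, $W$ is nonrandom.

We identify matrices with vectors by stacking rows, and use the Euclidean norm and inner product. Put
$$
G=n^{-1}X^\top X\otimes Z^\top WZ,\qquad y=n^{-1}X^\top YWZ=G\Theta+\xi .
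$$
Up to a constant, the first term of $\mathcal L(B)/n$ equals $\frac12\langle B,GB\rangle-\langle y,B\rangle$.

Fix integers $1\le r\le m$ and $1\le c\le q$. Let $\mathcal B(r,c)$ consist of the matrices with at most $r$ nonzero rows and at most $c$ nonzero columns. The choice $r=m$, $c=q$ imposes no restriction. A set of cells is *admissible* if it meets at most $r$ rows and $c$ columns.

For admissible $T$, let $\hat\Theta^T$ equal $G_{TT}^{-1}y_T$ on $T$ and zero elsewhere. The residual score $g^T=y-G\hat\Theta^T$ vanishes on $T$. We write $S$ for the support of $\Theta$, so that $\hat\Theta^S$ is the oracle estimator.

**Assumption A.** There are $0<\phi\le\Phi$ such that $\phi\|B\|^2\le\langle B,GB\rangle\le\Phi\|B\|^2$ for all $B\in\mathcal B(2r,2c)$.

**Assumption B.** For some $\nu>0$ and all $z\in\mathbb R^p$, $E\exp(z^\top W^{1/2}\varepsilon_1)\le\exp(\nu^2\|z\|^2/2)$.

These assumptions allow $m$, $p$ and $q$ to exceed $n$. For normal errors and $W=\Sigma^{-1}$, we have $\nu=1$. With $\sigma=\nu/\sqrt n$, independence of the individuals gives
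$$
E\exp\langle B,\xi\rangle\le\exp(\sigma^2\langle B,GB\rangle/2)\quad\text{for all }B. \tag{2.2}
$$
Assumption B is used only through (2.2).

**Theorem 2.1 (Oracle property of the global minimizer).** Suppose that Assumptions A and B hold, $\Theta\in\mathcal B(r,c)$, $s\ge\max(|S|,1)$ and $0<\epsilon\le1/2$. There is a constant $K=K(\phi,\Phi,a)$ with the following property. Let all tuning parameters satisfy
$$
\lambda_{ij}\ge K\sigma\sqrt{\log\{s\min(r,c)/\epsilon\}},\qquad \kappa_i\ge K\sigma\sqrt{\log m},\qquad \varsigma_j\ge K\sigma\sqrt{\log q}, \tag{2.3}
$$
and let the nonzero entries, rows and columns of $\Theta$ satisfy
$$
|\Theta_{ij}|\ge K\lambda_{ij},\qquad \|\Theta_{i\cdot}\|\ge K\kappa_i,\qquad \|\Theta_{\cdot j}\|\ge K\varsigma_j. \tag{2.4}
$$
Then, with probability at least $1-\epsilon$, $\hat\Theta^S$ is the unique global minimizer of $\mathcal L$ on $\mathcal B(r,c)$.

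In fixed dimensions the same argument needs only second moments.

**Corollary 2.2.** Let $m,p,q$ and $\Theta$ be fixed, and let $Z$ have full column rank. Suppose that the rows of $X$ come from a fixed sequence with $X^\top X/n\to Q>0$, and that $W$, possibly data dependent, converges in probability to $W_0>0$. If every tuning parameter $\zeta$ satisfies $\zeta\to0$ and $\sqrt n\zeta\to\infty$, then $\hat\Theta^S$ is the unique unrestricted minimizer of $\mathcal L$ with probability tending to one. Moreover,
$$
\sqrt n(\hat\Theta^S-\Theta)_S\to_d N(0,\Gamma_{SS}^{-1}\Lambda_{SS}\Gamma_{SS}^{-1}),
$$
where $\Gamma=Q\otimes Z^\top W_0Z$ and $\Lambda=Q\otimes Z^\top W_0\Sigma W_0Z$.

For such full-rank designs, Theorems 2.2 and 4.2 of [12] therefore hold for the global minimizer, without a fourth moment assumption.

For the unrestricted estimator, (2.3) involves $\log\min(m,q)$. This term cannot be dropped unless some group penalties are made polynomially large. A related limitation of sums of convex penalties was found in [18].

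**Proposition 2.3.** Let the errors be normal, $W=\Sigma^{-1}$, $G=I$ and $M=\min(m,q)\to\infty$. Suppose that at most half of the rows and half of the columns of $\Theta$ are nonzero. If $n\lambda_{ij}^2\le\log M$, $n\kappa_i^2\le q^{1/3}$ and $n\varsigma_j^2\le m^{1/3}$ for all $i,j$, then, with probability tending to one, no unrestricted local minimizer of $\mathcal L$ has support $S$.

## 3. The signal threshold

For positive integers $s,k,\ell$ and $\mu>0$, let $\mathcal M(\mu)$ consist of the matrices in $\mathcal B(r,c)$ such that:

- there are at most $s$ nonzero entries, each of absolute value at least $\mu$;
- every nonzero row has at least $k$ nonzero entries;
- every nonzero column has at least $\ell$ nonzero entries.

**Assumption C.** $4\ell\le r$, $4k\le c$ and $\max(rk,c\ell)\le s\le rc$.

The first two inequalities leave room for zeros inside the active block. The last makes $s$ compatible with the other bounds.

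Put $t=\min(r/\ell,c/k)$ and, for $1\le x\le t$,
$$
h_R=\frac{\log m}{k}+\log\frac ck,\qquad h_C=\frac{\log q}{\ell}+\log\frac r\ell,\qquad
h(x)=\frac1k\log\frac m{\ell x}+\frac1\ell\log\frac q{kx}+\log x .
$$
Define $\tau=\max(\tau_1,\dots,\tau_5)$, where
$$
\begin{aligned}
\tau_1&=\sqrt{2\log s}+\sqrt{2\log(rc)},\\
\tau_2&=\sqrt{(2/k)\log r}+\sqrt{2h_R},&\quad \tau_3&=\sqrt{(2/\ell)\log c}+\sqrt{2h_C},\\
\tau_4&=\sqrt{\{2/(k\ell)\}\log t}+\sqrt{2h(1)},&\quad \tau_5&=\sqrt{2h(t)} .
\end{aligned}
$$
These terms correspond to misplacing an entry, a row, a column, a filled $\ell\times k$ block, and a large thinly filled block. The last two errors involve new rows and new columns at once. The terms $\tau_2,\tau_3,\tau_4$ are analogues of the three terms found in [3] for a filled submatrix.

To attain $\tau$, we give each possible local change of a model its own threshold. A *pattern* $P=(U,V,D)$ consists of a nonempty admissible set $D$, a set $U$ of rows meeting $D$, and a set $V$ of columns meeting $D$. We require one of the following:

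- $U=V=\emptyset$ and $D$ is a single cell;
- every cell of $D$ lies in a row of $U$ or a column of $V$, and the bipartite graph with vertex sets $U,V$ and edge set $D\cap(U\times V)$ is connected.

Write $u=|U|$, $v=|V|$ and $d=|D|$. Let $d_0,d_1,d_2$ count the cells of $D$ in $U\times V$, $U\times V^c$ and $U^c\times V$. Set $H(P)=\log(rc)$ in the first case, and
$$
H(P)=\log\left\{\binom mu\binom qv\binom{uv}{d_0}\binom{uc}{d_1}\binom{vr}{d_2}\right\}
$$
in the second. For $w\ge4$, put
$$
b(P)=\sigma\sqrt\Phi\,\{\sqrt{2H(P)}+w\sqrt d\}.
$$

A pattern is *addable* to $T$ if $D\cap T=\emptyset$ and $U,V$ are exactly the rows and columns that meet $D$ but not $T$. It is *removable* from $T$ if $D\subset T$ and $D$ contains every cell of $T$ that lies in a row of $U$ or a column of $V$. An admissible $T$ is *stable* if
$$
\|g^T_D\|\le b(P)\ \text{ for all addable }P,\qquad
\phi\|\hat\Theta^T_D\|>b(P)\ \text{ for all removable }P. \tag{3.1}
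$$
By Lemma A.3, at most one set is stable. Let $\hat S$ be that set, or the empty set if there is none. This selector does not use $s$, $k$, $\ell$ or $\mu$.

**Theorem 3.1 (Sufficiency).** Under Assumptions A–C, if $w\ge4$ and
$$
\mu\ge\sigma\frac{\sqrt\Phi}{\phi}(\tau+2w+7),
$$
then $\inf_{\Theta\in\mathcal M(\mu)}\Pr(\hat S=S)\ge1-40e^{-(w-1)^2/2}$.

**Theorem 3.2 (Necessity).** Let the errors be normal with known $\Sigma$, and let Assumptions A and C hold with $W=\Sigma^{-1}$. There is an absolute constant $C_0$ such that, if $w>0$ and
$$
0<\mu\le\frac1{\sqrt n}\frac{\sqrt\phi}{\Phi}(\tau-C_0-w),
$$
then every selector $\tilde S$ satisfies $\inf_{\Theta\in\mathcal M(\mu)}\Pr(\tilde S=S)\le e^{-w^2\phi/(4\Phi)}$.

For normal errors, $W=\Sigma^{-1}$ and $G=I$, the minimax probability of correct selection thus passes from near zero to near one as $\sqrt n\mu$ crosses a window of bounded width around $\tau$.

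**Remark 3.3.** Take equality in (2.3). Then (2.4) holds throughout $\mathcal M(\mu)$ as soon as $\mu\ge K^2\sigma\{\tau+\sqrt{\log(1/\epsilon)}\}$. In the setting of Theorem 3.2, three-level SCAD on $\mathcal B(r,c)$ is therefore rate optimal when $\phi,\Phi$ are fixed and $\tau\to\infty$.

**Remark 3.4.** If all eigenvalues of $G$ are at least $\phi$, we may apply the selector with $(G,y,\sigma)$ replaced by $(I,G^{-1}y,\sigma/\sqrt\phi)$, since (2.2) remains valid. Then $\mu\ge\sigma(\tau+2w+7)/\sqrt\phi$ suffices, however large $\Phi$ is. Theorem 3.2 with $G=\phi I$ shows that the leading term cannot be reduced uniformly over these designs.

## 4. Weighted least squares with an estimated covariance matrix

Let $P_X$ be the projection onto the column space of $X$, and let $n'=n-\operatorname{rank}X$. As in [13], we use
$$
\hat\Sigma=Y^\top(I-P_X)Y/n',\qquad W=\hat\Sigma^{-1}.
$$
Put $G_0=n^{-1}X^\top X\otimes Z^\top\Sigma^{-1}Z$, $\Omega=\{(G_0)_{SS}\}^{-1}$ and $\rho=(p/n')^{1/3}$. All dimensions and parameters may depend on $n$.

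**Assumption D.** The errors are normal and $p/n'\to0$. The matrix $G_0$ satisfies Assumption A with $\phi,\Phi$ in a fixed compact subset of $(0,\infty)$.

**Theorem 4.1 (Oracle property with estimated weights).** Under Assumption D, consider either of the following cases.

(a) $\Theta\in\mathcal B(r,c)$, and $\hat\Theta$ minimizes (2.1) on $\mathcal B(r,c)$. Conditions (2.3) and (2.4) hold with $s\ge\max(|S|,1)$, $\sigma=n^{-1/2}$, $\epsilon\to0$ and a sufficiently large fixed $K$.

(b) Assumption C holds, $\Theta\in\mathcal M(\mu)$, $\tau\to\infty$, and $\sqrt n\mu\ge(1+\epsilon_0)\tau\sqrt\Phi/\phi$ for a fixed $\epsilon_0>0$. The estimator is $\hat\Theta=\hat\Theta^{\hat S}$, where $\hat S$ uses the best constants in Assumption A for the observed $G$, $\sigma^2=(1+\rho)/n$, and $w\to\infty$ with $w=o(\tau)$.

In both cases the following hold.

(i) (Sparsity) With probability tending to one, $\hat\Theta=\hat\Theta^S$ and its support is $S$.

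(ii) (Asymptotic normality) For fixed $J$ and any nonrandom $J\times|S|$ matrices $A_n$ of rank $J$,
$$
\sqrt n\,(A_n\Omega A_n^\top)^{-1/2}A_n(\hat\Theta-\Theta)_S\to_d N(0,I_J).
$$

The covariance in (ii) is that of generalized least squares with both $S$ and $\Sigma$ known. If $\phi,\Phi\to1$, Theorem 3.2 shows that $1+\epsilon_0$ in (b) cannot be replaced by $1-\epsilon_0$ for any procedure, uniformly over $\mathcal M(\mu)$.

## 5. Calculation and an example

The function $pe_\zeta(x)+x^2/\{2(a-1)\}$ is convex and nondecreasing on $[0,\infty)$. If $r=m$, $c=q$ and $a>1+3/\phi$, Theorem 2.1 therefore concerns a strictly convex program. The restricted minimizer and $\hat S$ involve a combinatorial search, for which we claim no efficient algorithm.

Each of the five terms is needed. Let $r=c\to\infty$, fix $k=\ell$, and take $s=rk$, $m=r^{k\alpha}$ and $q=r^{k\beta}$. After division by $\sqrt{2\log r}$, the terms $\tau_1,\dots,\tau_5$ converge to
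$$
1+\sqrt2,\quad k^{-1/2}+\sqrt{\alpha+1},\quad k^{-1/2}+\sqrt{\beta+1},\quad k^{-1}+\sqrt{\alpha+\beta},\quad\sqrt{\alpha+\beta+1-2/k}.
$$
Table 1 evaluates these limits. Its last column gives, on the same scale, the threshold $\sqrt{2\log s}+\sqrt{2\log(mq)}$ for unstructured sparse vectors [3,4]. Exchanging $\alpha$ and $\beta$ in the second line makes $\tau_3$ the largest term.

**Table 1.** Limiting thresholds, with $\tau$ in bold.

| $k$ | $\alpha$ | $\beta$ | $\tau_1$ | $\tau_2$ | $\tau_3$ | $\tau_4$ | $\tau_5$ | Unstructured |
|---|---|---|---|---|---|---|---|---|
| 4 | 1 | 1 | **2.41** | 1.91 | 1.91 | 1.66 | 1.58 | 3.83 |
| 4 | 8 | 1 | 2.41 | **3.50** | 1.91 | 3.25 | 3.08 | 7.00 |
| 4 | 8 | 8 | 2.41 | 3.50 | 3.50 | **4.25** | 4.06 | 9.00 |
| 16 | 3 | 3 | 2.41 | 2.25 | 2.25 | 2.51 | **2.62** | 10.80 |

## 6. Concluding remarks

Under restricted eigenvalue bounds and sub-Gaussian errors, the oracle property of three-level SCAD extends to global minimizers, growing dimensions and shrinking coefficients. For normal errors and orthonormal weighted designs, $\tau$ locates the limit of all selection methods on $\mathcal M(\mu)$ to within a bounded number of standard errors.

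Our constants depend on the conditioning of the design, so profiles of high degree call for a well-conditioned polynomial basis. We have not determined the exact threshold for an individual correlated design, and we have not extended the BIC result of [12] to growing dimensions.

## Appendix

Write $g=g^S$ and $\delta=\hat\Theta^S-\Theta$. We use three standard facts.

**(F1)** [11] If a random vector $\eta\in\mathbb R^d$ satisfies $Ee^{\langle z,\eta\rangle}\le e^{\|z\|^2/2}$ for all $z$, then $\Pr(\|\eta\|>\sqrt d+\sqrt{2x})\le e^{-x}$ for $x\ge0$.

**(F2)** [2, Theorem 5.8] Let $M$ be the maximum of finitely many centered, jointly normal variables with variances at most $v$. For $x>0$, both $\Pr(M-EM\ge x)$ and $\Pr(M-EM\le-x)$ are at most $e^{-x^2/(2v)}$.

**(F3)** (Sudakov–Fernique [20, Theorem 7.2.11]) If every increment of one centered Gaussian process has variance at least that of the corresponding increment of another, then its expected maximum is at least as large.

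Five lemmas precede the proofs of the main results.

**Lemma A.1.** Suppose that Assumption A and (2.2) hold and that $S$ is admissible. For admissible $D$ and $x\ge0$, each of the inequalities
$$
\|g_D\|\le\sigma\sqrt\Phi(\sqrt{|D|}+\sqrt{2x}),\qquad \|\delta_D\|\le\sigma\phi^{-1/2}(\sqrt{|D|}+\sqrt{2x})
$$
fails with probability at most $e^{-x}$.

**Proof.** Let $B$ be supported on $D$, and let $\Pi B$ equal $G_{SS}^{-1}(GB)_S$ on $S$ and zero elsewhere. Then $\langle B,g\rangle=\langle B-\Pi B,\xi\rangle$, and
$$
\langle B-\Pi B,G(B-\Pi B)\rangle\le\langle B,GB\rangle\le\Phi\|B\|^2.
$$
Also $\langle B,\delta\rangle=\langle G_{SS}^{-1}B_S,\xi_S\rangle$ and $B_S^\top G_{SS}^{-1}B_S\le\|B\|^2/\phi$. Apply (2.2) and (F1). □

Call every cell, row and column a *group*, and write $\zeta_F$ for the tuning parameter of the group $F$. A group is *null* if it is disjoint from $S$. The next lemma is deterministic. Its proof uses a network flow, a device applied to overlapping group norms in [17].

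**Lemma A.2.** Let Assumption A hold and let $S$ be admissible. Put $\gamma=\min(1,\sqrt{\phi/2})$ and $K_0=a+2\sqrt{(a+1)/\phi}$. Suppose that

(a) $\|g_D\|^2\le\gamma^2\sum_{F\text{ null},\,F\cap D\ne\emptyset}\zeta_F^2$ for every admissible $D\subset S^c$;

(b) $\|\hat\Theta^S_F\|\ge K_0\zeta_F$ for every group $F$ that is not null.

Then $\mathcal L(B)-\mathcal L(\hat\Theta^S)\ge n\phi\|B-\hat\Theta^S\|^2/8$ for all $B\in\mathcal B(r,c)$.

**Proof.** Put $\Delta=B-\hat\Theta^S\in\mathcal B(2r,2c)$. Every cell belongs to three groups, so
$$
\frac{\mathcal L(B)-\mathcal L(\hat\Theta^S)}n\ge\frac\phi8\|\Delta\|^2-\langle g,\Delta\rangle+\sum_F R_F,
$$
where
$$
R_F=\frac\phi8\|\Delta_F\|^2+pe_{\zeta_F}(\|B_F\|)-pe_{\zeta_F}(\|\hat\Theta^S_F\|).
$$

Suppose that $F$ is not null. If $\|B_F\|\ge a\zeta_F$, the two penalties are equal. Otherwise $\|\Delta_F\|\ge(K_0-a)\zeta_F$, and the quadratic term is at least the maximal penalty $(a+1)\zeta_F^2/2$. In both cases $R_F\ge0$.

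If $F$ is null, then $B_F=\Delta_F$. Since $pe_\zeta(x)\ge\min(\zeta x,\zeta^2)$ and $\phi x^2/8+\zeta^2\ge\sqrt{\phi/2}\,\zeta x$, we get $R_F\ge\gamma\zeta_F\|\Delta_F\|$.

It remains to bound $\langle g,\Delta\rangle$, to which only the admissible set $D^*=\operatorname{supp}(B)\setminus S$ contributes. Give each cell $z\in D^*$ the demand $g_z^2$. Give each null group $F$ the supply $\gamma^2\zeta_F^2$, available to its own cells. By the supply–demand theorem [8], all demands can be met provided that no set of cells demands more than the total supply available to it. This is condition (a).

Hence there are weights $\pi_{zF}\ge0$, summing to one over the null groups containing $z$, such that $\sum_{z\in F\cap D^*}\pi_{zF}g_z^2\le\gamma^2\zeta_F^2$. By the Cauchy–Schwarz inequality and $\pi_{zF}^2\le\pi_{zF}$,
$$
\langle g,\Delta\rangle=\sum_{F\text{ null}}\ \sum_{z\in F\cap D^*}\pi_{zF}g_z\Delta_z\le\sum_{F\text{ null}}\gamma\zeta_F\|\Delta_F\|\le\sum_FR_F.\qquad\square
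$$

**Lemma A.3.** Under Assumption A, at most one admissible set is stable.

**Proof.** Suppose that $T\ne T'$ are both stable. Call a row or column *new* if it meets $T$ but not $T'$. View $T$ as a bipartite graph. For each connected component $(U,V)$ of the subgraph induced on the new rows and columns, let $D$ consist of all cells of $T$ in those rows or columns. Treat each remaining cell of $T\setminus T'$ as a pattern with $U=V=\emptyset$.

This partitions $T\setminus T'$ into patterns that are removable from $T$ and addable to $T'$. Put $\Delta=\hat\Theta^T-\hat\Theta^{T'}$. For each of these patterns, (3.1) gives
$$
\langle\hat\Theta^T_D,g^{T'}_D\rangle\le\|\hat\Theta^T_D\|\,b(P)<\phi\|\Delta_D\|^2.
$$
The same argument applies to $T'\setminus T$, and at least one pattern occurs. Since $G\Delta=g^{T'}-g^T$, summation yields the contradiction
$$
\phi\|\Delta\|^2\le\langle\Delta,G\Delta\rangle=\langle\hat\Theta^T,g^{T'}\rangle+\langle\hat\Theta^{T'},g^T\rangle<\phi\|\Delta\|^2.\qquad\square
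$$

By connectedness, patterns are of four kinds: $(u,v)=(0,0)$, $(1,0)$, $(0,1)$, or *mixed*, meaning $u,v\ge1$. Define $N(P)$ to be $s$, $r$, $c$ and $2^d\min(r,c)$, respectively. The next lemma reduces all shapes of patterns to five terms.

**Lemma A.4.** Let Assumption C hold, let $\Theta\in\mathcal M(\mu)$, and let $P$ be removable from $S$. At most $N(P)$ patterns removable from $S$ have the same kind and size $d$ as $P$, and
$$
\sqrt{2H(P)}+\sqrt{2\log N(P)}<(\tau+7)\sqrt d. \tag{A.1}
$$

**Proof.** The count is clear for the first three kinds. For a mixed pattern, suppose by symmetry that $r\le c$. Start at a row of $U$ and explore the graph $S$ in a fixed order. For each unexamined edge at a vertex already known to be in $U\cup V$, record whether its other endpoint is in $U\cup V$. Exactly the $d$ edges of $D$ are examined, and the starting row and the record determine $P$. This gives the bound $r2^d$.

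If $u=v=0$, the left side of (A.1) is $\tau_1$. If $(u,v)=(1,0)$, then $d\ge k$. Hence $H\le d(h_R+1)$ and $\log N\le(d/k)\log r$, and the left side is at most $(\tau_2+\sqrt2)\sqrt d$. The case $(0,1)$ is symmetric. We treat mixed patterns in three steps.

*Step 1.* We claim that, for $1\le x\le t$,
$$
\sqrt{\frac{2\log(t/x)}{k\ell x}}+\sqrt{2h(x)}\le\tau+1. \tag{A.2}
$$
The first term is at most $f_0/\sqrt x$, where $f_0=\sqrt{2(\log t)/(k\ell)}$. The function $h$ is affine in $\log x$ with slope at most one.

If $f_0\le\sqrt x$, the claim follows from $h(x)\le\max\{h(1),h(t)\}$. Otherwise $f_0/\sqrt x\le f_0-\sqrt x+1$, while
$$
\sqrt{2h(x)}\le\sqrt{2h(1)}+\sqrt{2\log x}\le\sqrt{2h(1)}+\sqrt x.
$$
The sum is then at most $\tau_4+1$.

*Step 2.* Removability and the definition of $\mathcal M(\mu)$ give
$$
uk\le d_0+d_1,\qquad v\ell\le d_0+d_2,\qquad d_0\le uv. \tag{A.3}
$$
Take $x=\max[1,\min\{d/(k\ell),t\}]$. From (A.3), $1\le u\le r$ and $1\le v\le c$, we obtain
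$$
\max(k,\ell)x\le d,\qquad uv/d\le x,\qquad uc/d\le c/k,\qquad vr/d\le r/\ell .
$$
The inequalities $\log\binom Mj\le j\log(M/j)+j$, $\sum_id_i\log(d/d_i)\le d\log3$ and $u+v\le2d$ now give
$$
H\le u\log\frac mu+v\log\frac qv+d_0\log x+d_1\log\frac ck+d_2\log\frac r\ell+5d.
$$
Since $\ell x\le m$ and $u\log(\ell x/u)\le\ell x\le d$,
$$
u\log\frac mu\le\frac{d_0+d_1}k\log\frac m{\ell x}+d.
$$
The term $v\log(q/v)$ is bounded in the same way. Thus
$$
H\le d\bar h+7d,\qquad\text{where}\quad\bar h=\{d_0h(x)+d_1h_R+d_2h_C\}/d. \tag{A.4}
$$
Put $f=\sqrt{2\log(t/x)}$. From $\min(r,c)\le t\max(k,\ell)\le(t/x)d$, we also get
$$
\sqrt{2\log N}\le f+2\sqrt d. \tag{A.5}
$$

*Step 3.* Let $\psi(z)=(\tau+1-f/\sqrt z)^2$ for $z\ge1$. Since $\tau\ge\tau_1\ge2f$, the function $\psi$ is nondecreasing, and
$$
\psi''(z)=fz^{-3}\{2f-\tfrac32(\tau+1)\sqrt z\}\le0.
$$
By (A.2), $2h(x)\le\psi(k\ell x)$. Since $t\le\min(r,c)$, the definitions of $\tau_2,\tau_3$ give $2h_R\le\psi(k)$ and $2h_C\le\psi(\ell)$. Moreover,
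$$
d_0k\ell x+d_1k+d_2\ell\le d^2. \tag{A.6}
$$
For $x>1$ this follows from $k\ell x\le d$. For $x=1$, (A.3) bounds the left side by
$$
(d_0+d_1)(d_0+d_2)+d_1(d_0+d_1)+d_2(d_0+d_2)=d^2-d_1d_2.
$$
Jensen's inequality and (A.6) yield $2\bar h\le\psi(d)$, that is, $\sqrt{2\bar h}+f/\sqrt d\le\tau+1$. By (A.4) and (A.5), the left side of (A.1) is at most $(\tau+3+\sqrt{14})\sqrt d<(\tau+7)\sqrt d$. □

For a collection $\mathcal D$ of sets of $d$ cells, let
$$
\omega(\mathcal D)=E\max_{D\in\mathcal D}\sum_{z\in D}\eta_z,
$$
where the $\eta_z$ are independent standard normal variables. The last lemma combines a second moment bound with concentration, an idea of Frieze [7].

**Lemma A.5.** Let $D,D'$ be independent draws from a distribution on $\mathcal D$. If $h,A\ge0$ and $Ee^{h|D\cap D'|}\le e^{Ad}$, then
$$
\omega(\mathcal D)\ge d(\sqrt{2h}-1-\sqrt{2A+2}).
$$

**Proof.** Put $x=\sqrt{2h}-1$ and $p_0=\Pr(\eta_z>x)$. Then $p_0\ge e^{-h-1}$. This is clear for $x\le0$, and for $x>0$ it follows by integrating the normal density over $[x,x+1]$.

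Let $L=\Pr(\min_{z\in D}\eta_z>x\mid\eta)$. We have $EL=p_0^d$ and
$$
EL^2=Ep_0^{2d-|D\cap D'|}\le p_0^{2d}e^{(A+1)d}.
$$
The maximum defining $\omega$ therefore exceeds $dx$ with probability at least $\Pr(L>0)\ge e^{-(A+1)d}$. By (F2), this forces $dx-\omega(\mathcal D)\le d\sqrt{2A+2}$. □

**Proof of Theorem 2.1.** Consider admissible sets $D\subset S^c$ that have $d\ge1$ cells and meet $u$ null rows and $v$ null columns. Here $u,v\le d$ and $uv\le d\min(r,c)$. The number of such sets is at most
$$
m^uq^v\binom{(s+u)(s+v)}d\le m^uq^v\{11s^2\min(r,c)\}^d.
$$
Apply Lemma A.1 with
$$
x=u\log m+v\log q+d\log\{176s^2\min(r,c)/\epsilon\}.
$$
For each $d$ there are at most $(d+1)^2\le4^d$ pairs $(u,v)$. Outside an event of probability at most $\sum_{d\ge1}(\epsilon/4)^d\le\epsilon/2$, all these sets therefore satisfy $\|g_D\|^2\le\sigma^2\Phi(2d+4x)$. For large $K$, (2.3) now gives condition (a) of Lemma A.2.

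By Lemma A.1 again, with probability at least $1-\epsilon/2$,
$$
\max_{z\in S}|\delta_z|\le\sigma\phi^{-1/2}\{1+\sqrt{2\log(2s/\epsilon)}\}.
$$
For large $K$, this implies $|\hat\Theta^S_z|\ge|\Theta_z|/2$ for all $z\in S$, and hence $\|\hat\Theta^S_F\|\ge\|\Theta_F\|/2$ for every group. Condition (b) follows from (2.4) when $K\ge2K_0$. Lemma A.2 completes the proof. □

**Proof of Corollary 2.2.** Convergence of $X^\top X/n$ implies that the largest squared row norm of $X$ is $o(n)$. The Lindeberg–Feller theorem and Slutsky's theorem give $\sqrt n\xi\to_dN(0,\Lambda)$, while $G\to_p\Gamma>0$. This proves the limit law and shows that $g$ and $\delta$ are $O_p(n^{-1/2})$. Lemma A.2 thus applies with probability tending to one, with $r=m$, $c=q$ and $\phi$ equal to half the least eigenvalue of $\Gamma$. □

**Proof of Proposition 2.3.** Let $\lambda,\kappa,\varsigma$ be the stated upper bounds for $\lambda_{ij},\kappa_i,\varsigma_j$. Put $\Delta_z=\operatorname{sign}(\xi_z)(|\xi_z|-\lambda)_+$ if both the row and the column of $z$ are null, and $\Delta_z=0$ otherwise. At a local minimizer with support $S$, the derivative of $\mathcal L$ in the direction $\Delta$ is nonnegative. Hence
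$$
\|\Delta\|^2=\langle\xi,\Delta\rangle-\lambda\sum_z|\Delta_z|\le\kappa\sum_i\|\Delta_{i\cdot}\|+\varsigma\sum_j\|\Delta_{\cdot j}\|\le(\kappa\sqrt m+\varsigma\sqrt q)\|\Delta\|.
$$
It follows that $n\|\Delta\|^2\le4mqM^{-2/3}$.

On the other hand, $n\|\Delta\|^2$ is at least the number of these cells with $\sqrt n|\xi_z|>\sqrt{\log M}+1$. That number is binomial, with mean at least $mqM^{-1/2-o(1)}\to\infty$. It exceeds $4mqM^{-2/3}$ with probability tending to one. □

**Proof of Theorem 3.1.** Put $\alpha=e^{-(w-1)^2/2}<1/32$. At most $e^{H(P)}$ patterns addable to $S$ share given values of $(d,u,v,d_0,d_1)$. For each $d$, there are at most $(d+1)^4\le16^d$ such values. Lemma A.1 with $x=H(P)+d(w-1)^2/2$ shows that the first condition of (3.1) fails for $S$ with probability at most $\sum_{d\ge1}(16\alpha)^d\le32\alpha$.

Similarly, by the count in Lemma A.4, outside an event of probability at most $4\sum_{d\ge1}\alpha^d\le8\alpha$, every removable pattern satisfies
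$$
\|\delta_D\|\le\sigma\phi^{-1/2}\{\sqrt{2\log N(P)}+w\sqrt d\}.
$$
Since $\phi^{-1/2}\le\sqrt\Phi/\phi$, inequality (A.1) then gives
$$
\|\hat\Theta^S_D\|\ge\mu\sqrt d-\|\delta_D\|\ge\frac{\sigma\sqrt\Phi}\phi\left\{(\tau+w+7)\sqrt d-\sqrt{2\log N(P)}\right\}>\frac{b(P)}\phi .
$$
Thus $S$ is stable with probability at least $1-40\alpha$, and Lemma A.3 gives $\hat S=S$. □

**Proof of Theorem 3.2.** Put $\sigma=n^{-1/2}$. For each $j=1,\dots,5$, we construct a nonempty family $\mathcal F$ of supports such that $\mu1_S\in\mathcal M(\mu)$ for all $S\in\mathcal F$. Each $S\in\mathcal F$ will have a collection $\mathcal D^-$ of subsets of $S$ and a collection $\mathcal D^+$ of subsets of $S^c$, all of one size $d$, such that
$$
(S\setminus D^-)\cup D^+\in\mathcal F\ \text{ for all }D^\pm\in\mathcal D^\pm,\qquad
\omega(\mathcal D^-)+\omega(\mathcal D^+)\ge d(\tau_j-C_0). \tag{A.7}
$$

We first deduce the theorem from (A.7), using the reduction to maximum likelihood found in [3,10]. Choose $j$ with $\tau_j=\tau$. Under the uniform prior on $\mathcal F$, the success probability of any selector is at most the probability that the true support maximizes the likelihood over $\mathcal F$.

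Under $\Theta=\mu1_S$, an exchange as in (A.7) changes the log likelihood by at least $n\mu\{\langle1_{D^+}-1_{D^-},\xi\rangle-\mu d\Phi\}$. Thus $S$ can be a maximizer only if
$$
M:=\max_{D^+,D^-}\langle1_{D^+}-1_{D^-},\xi\rangle\le\mu d\Phi .
$$
Here $\xi\sim N(0,\sigma^2G)$, and all members of $\mathcal D^\pm$ are admissible. Applying (F3) to each collection separately gives $EM\ge\sigma\sqrt\phi\,d(\tau-C_0)$. Each variable in the maximum has variance at most $2d\sigma^2\Phi$. By (F2),
$$
\Pr(M\le\mu d\Phi)\le\Pr(M\le EM-\sigma\sqrt\phi\,dw)\le e^{-dw^2\phi/(4\Phi)}.
$$
This proves the theorem, given (A.7).

For the constructions, say that a collection has *rate* $h$ if the hypothesis of Lemma A.5 holds with an absolute constant $A$. A rate may be increased by an absolute constant, because $|D\cap D'|\le d$. A collection of $N$ disjoint sets has rate $(\log N)/d$, as the uniform distribution shows.

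Put $r_1=\lfloor r/2\rfloor$, $c_1=\lfloor c/2\rfloor$ and $s_1=\max(r_1k,c_1\ell)$. Assumption C gives $s_1\le\min(s,r_1c_1)/2$. Distribute $s_1$ cells as evenly as possible among the first $r_1$ rows. Going row by row, assign them cyclically to the first $c_1$ columns. The resulting set $S_0$ has at least $k$ cells in each of these rows and at least $\ell$ in each of these columns.

*Case 1: entries.* Let $\mathcal F$ consist of all sets obtained from $S_0$ by adding $N=\min(\lfloor s/2\rfloor,\lfloor r_1c_1/4\rfloor)$ cells of the same $r_1\times c_1$ block. Take $d=1$. Let $\mathcal D^-$ consist of the added cells, and $\mathcal D^+$ of the unused cells of the block, which number at least $r_1c_1/4$. The rates are $\log s$ and $\log(rc)$, so Lemma A.5 gives (A.7) for $\tau_1$.

*Case 2: rows and columns.* Let $\mathcal F$ consist of all sets obtained from $S_0$ by adding $\lfloor r/4\rfloor$ further rows, each with $k$ cells in the first $c_1$ columns. Take $d=k$. The added rows form $\mathcal D^-$, which has rate $(\log r)/k$.

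To draw a member of $\mathcal D^+$, choose one of the $m'\ge m/4$ unused rows, and choose one column from each of $k$ fixed disjoint sets of $c'=\lfloor c_1/k\rfloor$ columns among the first $c_1$. All choices are uniform and independent. For two draws, let $I$ indicate that the rows agree, and let $J$ count the agreeing columns. Their overlap is at most $\min(kI,J)$, so
$$
E\exp\{(k^{-1}\log m'+\log c')|D\cap D'|\}\le E(m')^I\,E(c')^J\le2^{k+1}.
$$
Thus $\mathcal D^+$ has rate $h_R$, which gives $\tau_2$. Exchanging rows and columns gives $\tau_3$.

*Case 3: blocks.* Fix an integer $1\le x\le t/2$. An *$x$-block* is a set of $d=k\ell x$ cells occupying $\ell x$ rows and $kx$ columns, with $k$ cells in each row and $\ell$ in each column. Let $\mathcal F$ consist of all unions of $\lfloor t/(2x)\rfloor$ such blocks, no two of which share a row or a column. For $S\in\mathcal F$, let $\mathcal D^-$ be one such decomposition. It has rate $\log(t/x)/d$.

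At least $m/2$ rows and $q/2$ columns are unused. Among them, fix disjoint sets of $m'=\lfloor m/(2\ell x)\rfloor$ rows, indexed by $(\alpha,i)$ with $1\le\alpha\le\ell$ and $1\le i\le x$. Likewise fix disjoint sets of $q'=\lfloor q/(2kx)\rfloor$ columns, indexed by $(\beta,i)$ with $1\le\beta\le k$ and $1\le i\le x$.

Choose one member of each set and, for each $(\alpha,\beta)$, a permutation $\pi_{\alpha\beta}$ of $\{1,\dots,x\}$, all uniformly and independently. Join row $(\alpha,i)$ to column $(\beta,\pi_{\alpha\beta}(i))$. This random lift [1] of a complete bipartite graph is an $x$-block, and its possible values form $\mathcal D^+$.

For two draws, let $I$, $J$ and $L$ count the agreeing rows, the agreeing columns, and the triples $(\alpha,\beta,i)$ at which the permutations agree. These counts are independent, and the overlap is at most $\min(kI,\ell J,L)$. The number $R$ of fixed points of a uniform permutation of $x$ points satisfies $Ex^R=\sum_{i=0}^x(x-1)^i/i!\le e^x$. Therefore
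$$
E\exp\left\{\left(\frac{\log m'}k+\frac{\log q'}\ell+\log x\right)|D\cap D'|\right\}\le E(m')^I\,E(q')^J\,Ex^L\le2^{\ell x+kx}e^{k\ell x}\le e^{3d}.
$$
Hence $\mathcal D^+$ has rate $h(x)$. Taking $x=1$ gives (A.7) for $\tau_4$. Taking $x=\lfloor t/2\rfloor$ gives it for $\tau_5$, since then $|h(x)-h(t)|\le\log4$. □

**Proof of Theorem 4.1.** The matrix $n'\hat\Sigma$ is Wishart with $n'$ degrees of freedom and is independent of $X^\top\mathcal E$. By [20, Theorem 4.6.1], the operator norm of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$ is $O_p(\sqrt{p/n'})$. With probability tending to one, therefore,
$$
(1-\rho)\Sigma^{-1}\preceq W\preceq(1+\rho)\Sigma^{-1}.
$$
Condition on such a $W$. Then $(1-\rho)G_0\preceq G\preceq(1+\rho)G_0$. The vector $\xi$ is centered normal with covariance $n^{-2}X^\top X\otimes Z^\top W\Sigma WZ$, which lies between $(1-\rho)G/n$ and $(1+\rho)G/n$.

Thus Assumption A holds with constants $(1-\rho)\phi$ and $(1+\rho)\Phi$, and (2.2) holds with $\sigma^2=(1+\rho)/n$. Theorem 2.1 in case (a), and Theorem 3.1 in case (b), show that $\hat\Theta=\hat\Theta^S$ with probability tending to one. The entries of $\hat\Theta^S$ on $S$ are almost surely nonzero, which proves (i).

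Under the same conditioning, $\sqrt n\delta_S=\sqrt nG_{SS}^{-1}\xi_S$ is centered normal, with covariance between $\frac{1-\rho}{1+\rho}\Omega$ and $\frac{1+\rho}{1-\rho}\Omega$. After the standardization in (ii), its covariance tends to $I_J$ uniformly in $W$. Together with (i), this proves (ii). □
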